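# A DIMENSION-FREE RESOLVENT METHOD FOR MIXED VARIATIONAL INEQUALITIES WITHOUT LARGE ANTIMONOTONE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed variational inequalities with bounded domain in a real Hilbert space when the operator is uniformly continuous but not monotone. Suppose that the sets on which every pair of points violates monotonicity by a small prescribed amount have at most $P$ elements. We construct a resolvent method that reaches a fixed accuracy with a number of operator evaluations that is polynomial in $P$ and independent of the dimension. Linear growth in $P$ is unavoidable. The method applies to sums of arbitrarily many quasimonotone operators and does not use the decomposition. If the Lipschitz constants of the summands add up to $L$, the domain has radius $R$, and the operator has norm at most $LR$ at the center, then $\exp(O(\kappa^2\log\kappa))$ evaluations give residual $\varepsilon$, where $\kappa=LR/\varepsilon\ge2$. For large $\kappa$, every randomized method needs $\exp(\Omega(\kappa^2))$ evaluations, even for pseudomonotone summands. Only evaluations are counted. Each step also solves an explicit finite-dimensional variational inequality.

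**Keywords.** Mixed variational inequalities; resolvent operator; quasimonotone operators; uniformly continuous operators; oracle complexity.

## 1. Introduction

Let $H$ be a real Hilbert space, let $G:H\to H$, and let $\psi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The mixed variational inequality asks for $x\in\operatorname{dom}\psi$ with
$$\langle G(x),y-x\rangle+\psi(y)-\psi(x)\ge0,\qquad\forall y\in H.\tag{1.1}$$
It is the case $A=\partial\psi$ of the inclusion
$$0\in G(x)+A(x),\tag{1.2}$$
where $A$ is maximal monotone. We call $x$ an *$\varepsilon$-solution* if $\|G(x)+a\|\le\varepsilon$ for some $a\in A(x)$.

Bnouhachem [3] recently proposed a resolvent method for (1.1), coupled with a hierarchical fixed point problem, when $G$ is monotone and uniformly continuous. The stated aim there is a method that depends as little as possible on the structure of $G$. Other recent work also weakens Lipschitz continuity and retains monotonicity [15, 17]. We leave the fixed point constraint aside and ask how much of the monotonicity is needed.

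Some hypothesis is needed. In dimension $d$, the cost of a general Lipschitz problem is exponential in $d$ [10]. In infinite dimension, the unit ball has a Lipschitz self-map without approximate fixed points [13], so $\varepsilon$-solutions need not exist. Degree theory for operators of class $(S_+)$ [5] gives existence well beyond monotonicity, but it does not bound the number of evaluations.

The usual quantitative substitutes are pseudomonotonicity and quasimonotonicity [12], combined with a solution of the dual, or Minty, problem. Such a solution gives dimension-free rates for extragradient methods [7], and a weaker Minty condition also suffices [8]. Anagnostides, Farina, Sandholm and Zhang [2] obtained a polynomial-time algorithm in finite dimension under the Minty condition. These hypotheses do not survive addition. For example, $-\tanh x=(2-\tanh x)+(-2)$ is a sum of two pseudomonotone maps, and it has no Minty solution on $[-1,1]$. This is a serious restriction, because (1.2) is already a sum, and $G$ is often an aggregate over agents or an expectation over scenarios.

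We replace monotonicity by a combinatorial condition. Call a set *$\tau$-antimonotone* if $\langle G(x)-G(y),x-y\rangle\le-\tau$ for all of its distinct points $x,y$. Assuming that $\operatorname{dom}A$ is bounded and $G$ is uniformly continuous on a ball containing it, we prove the following.

- If the $\tau$-antimonotone subsets of the ball have at most $P$ points, for an explicit $\tau$, then $(2P)^{C}$ evaluations give an $\varepsilon$-solution. The exponent depends only on $\varepsilon$, the radius, and the bound and modulus of continuity of $G$ (Theorem 4.2).
- Sums and integrals of quasimonotone operators with summable Lipschitz constants, or summable bounds, can be handled at a cost independent of the dimension and of the number of summands (Theorem 4.3). In the Lipschitz case the cost is polynomial in $1/\varepsilon$ when $\psi$ is strongly convex.
- In the Lipschitz setting of the abstract, the logarithm of the optimal number of evaluations is of order $\kappa^2$, up to a factor $\log\kappa$. In the first result, growth at least linear in $P$ is necessary (Theorem 5.1).

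We know of no earlier dimension-free bound for arbitrary sums of pseudomonotone operators. Our bounds count evaluations of $G$ and of the resolvent of $A$. We make no claim about the arithmetic cost of the auxiliary problems.

Several ingredients have precedents. Choosing the next point by a fixed point argument, so that a kernel-weighted sum of errors stays small, is the method of deterministic calibration and defensive forecasting [11, 18]. Testing a distribution against fields of deviations, including gradient fields, appears in [1, 19]. Reweighting a measure to make its covariance small is in the spirit of [9]. The lower bound combines the hidden paths of [10, 13] with the use of codewords in [16]. The new point is that a quasimonotone operator is almost monotone *on average* over every distribution that is spread over many directions. This property is preserved by addition, and it suffices to solve (1.2).

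## 2. Preliminaries

Fix $R>0$, and write $B=\{x\in H:\|x\|\le2R\}$ and $t_+=\max\{t,0\}$.

**Definition 2.1.** A mapping $G:H\to H$ is

(a) monotone if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y$;

(b) pseudomonotone if $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$;

(c) quasimonotone if $\langle G(x),y-x\rangle>0$ implies $\langle G(y),y-x\rangle\ge0$.

Each property implies the next. For $\tau>0$, we write $P_G(\tau)$ for the supremum of the cardinalities of the $\tau$-antimonotone subsets of $B$. Thus $P_G(\tau)=1$ if $G$ is monotone, and $P_G(\tau)<\infty$ if $G(B)$ is relatively compact.

**Lemma 2.1.** [4] *Let $A$ be maximal monotone and $\lambda>0$. Put $J_\lambda=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J_\lambda)/\lambda$. Then $A_\lambda$ is $1/\lambda$-Lipschitz and $A_\lambda(x)\in A(J_\lambda x)$. If $A$ is $\mu_0$-strongly monotone with $\mu_0\ge0$, then $J_\lambda$ is $(1+\lambda\mu_0)^{-1}$-Lipschitz, and hence $A_\lambda$ is $\mu_0/(1+\lambda\mu_0)$-strongly monotone.*

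**Lemma 2.2.** [14] *Suppose that every clique of a finite graph has at most $P$ vertices. Then two independent vertices with the same distribution are equal or nonadjacent with probability at least $1/P$.*

A *random point* is a random vector $X$ in $H$ with finitely many values, and $Y$ denotes an independent copy. We put $c=\mathbb EX$ and $v=(\mathbb E\|X-c\|^2)^{1/2}$. Let $s\ge0$ be the least number such that
$$\mathbb E\,e^{\langle u,X-c\rangle}\le e^{s^2\|u\|^2/2},\qquad\forall u\in H.\tag{2.1}$$
For nonconstant $X$, $\|u\|\le1$ and $t>0$, Taylor expansion and Markov's inequality give
$$\mathbb E\langle u,X-c\rangle^2\le s^2,\qquad \mathbb P\big(\langle u,X-c\rangle\ge t\big)\le e^{-t^2/(2s^2)}.\tag{2.2}$$
For every mapping $G$,
$$\mathbb E\langle G(X),X-c\rangle=\tfrac12\mathbb E\langle G(X)-G(Y),X-Y\rangle,\qquad v^2=\tfrac12\mathbb E\|X-Y\|^2.\tag{2.3}$$
The ratio $v^2/s^2$ measures the number of directions over which $X$ is spread. By (2.2), it is at most $\dim H$.

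**Definition 2.2.** Let $p\ge1$ and $\alpha,r>0$. We say that $G$ has property $D(p,\alpha,r)$ if
$$\mathbb E\langle G(X),X-c\rangle\ge-\alpha v^2$$
for every random point in $B$ with $v\ge r$ and $v^2\ge ps^2$.

Finally, for $\beta>0$, the formula
$$\Phi_\beta(x)=e^{-\beta\|x\|^2/2}\bigoplus_{n\ge0}(\beta^n/n!)^{1/2}x^{\otimes n}$$
defines a smooth map into a Hilbert space, with $\langle\Phi_\beta(x),\Phi_\beta(y)\rangle=e^{-\beta\|x-y\|^2/2}$. Differentiating gives
$$\langle D\Phi_\beta(y)f,\Phi_\beta(x)\rangle=\beta e^{-\beta\|x-y\|^2/2}\langle f,x-y\rangle,\qquad\|D\Phi_\beta(y)f\|^2=\beta\|f\|^2.\tag{2.4}$$

## 3. The Proposed Method and Some Properties

Fix $\varepsilon>0$. We use the following conditions.

(C1) $A$ is maximal monotone and $\mu_0$-strongly monotone, where $\mu_0=0$ is allowed, and $\|x\|\le R$ on $\operatorname{dom}A$. We put $\mu=\max\{\mu_0,\varepsilon/R\}$.

(C2) There are $M\ge\mu R$ and $\delta\in(0,R]$ such that $\|G\|\le M$ on $B$, and $\|G(x)-G(y)\|\le\varepsilon/8$ whenever $x,y\in B$ and $\|x-y\|\le\delta$.

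Such $M$ and $\delta$ exist whenever $G$ is uniformly continuous on $B$. Define
$$\Theta=\frac{MR}{\varepsilon\delta}\ge1,\qquad\sigma=\frac{R}{16\Theta},\qquad\lambda=\frac{\delta}{2M},\qquad F=G+A_\lambda+\frac{\varepsilon}{8R}I.$$

(C3) $G$ has property $D(p,\mu/16,\sigma/2)$.

The widths of the kernels are given by
$$\beta_j=\frac{2^jp}{4R^2}\quad(0\le j\le J),\qquad J=\min\{j:\beta_j\ge4p/\sigma^2\}.\tag{3.1}$$

**Algorithm 3.1.**

**Step 0.** Set $x_1=0$ and $n=1$.

**Step 1.** Evaluate $f_n=F(x_n)$. If $\|f_n\|\le\varepsilon/2$, return $J_\lambda x_n$.

**Step 2.** Put $d_n(x)=\min_{i\le n}\|x-x_i\|$ and
$$h_n(x)=\sum_{i=1}^n\sum_{j=0}^J\beta_je^{-\beta_j\|x-x_i\|^2/2}\langle f_i,x-x_i\rangle,$$
$$W_n(x)=(d_n(x)-\sigma)_+\nabla h_n(x)+\sum_{i=1}^n\big(2\sigma-\|x-x_i\|\big)_+f_i.$$

**Step 3.** Let $E_n=\operatorname{span}\{x_i,f_i:i\le n\}$. Choose $x_{n+1}\in B\cap E_n$ such that
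$$\langle W_n(x_{n+1}),y-x_{n+1}\rangle\ge0,\qquad\forall y\in B\cap E_n.\tag{3.2}$$
Increase $n$ by one and return to Step 1.

**Remark 3.1.** The map $W_n$ is continuous and sends $E_n$ into itself. Brouwer's theorem therefore gives a solution of (3.2). Steps 2 and 3 use only stored vectors, so an iteration costs one evaluation of $G$ and one of $J_\lambda$.

**Remark 3.2.** Suppose that $\psi$ is finite on $H$ and that $\langle G(x)+a,x\rangle\ge0$ whenever $\|x\|=R$ and $a\in\partial\psi(x)$. At such points $\|G(x)+a\|\le\|G(x)+a+tx\|$ for all $t\ge0$. Adding the indicator of the ball of radius $R$ to $\psi$ thus creates no new $\varepsilon$-solutions, and (C1) can be arranged.

**Lemma 3.1.** *Under (C1) and (C2), the following statements hold on $B$.*

*(a) $\|F(x)\|\le\Lambda:=8MR/\delta$, and $\langle F(x),x\rangle\ge0$ if $\|x\|=2R$.*

*(b) $\|F(x)-F(y)\|\le\varepsilon/2$ if $\|x-y\|\le2\sigma$.*

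*(c) $F-G$ is $\mu/8$-strongly monotone.*

*(d) If $\|F(x)\|\le\varepsilon/2$, then $J_\lambda x$ is an $\varepsilon$-solution.*

*Proof.* We use $\|J_\lambda x\|\le R$ and $\varepsilon\le M$ throughout.

For (a), we have $\|F(x)\|\le M+3R/\lambda+\varepsilon/4\le\Lambda$. If $\|x\|=2R$, then $\langle F(x),x\rangle\ge-2RM+2R^2/\lambda\ge0$.

For (b), note that $2\sigma=\delta\varepsilon/(8M)\le\delta/8$. The three terms of $F$ therefore vary by at most $\varepsilon/8$, $\varepsilon/4$ and $\varepsilon/64$.

For (c), we have $\lambda\mu_0\le1/2$. By Lemma 2.1, the modulus of $F-G$ is at least $2\mu_0/3+\varepsilon/(8R)\ge\mu/8$.

For (d), put $y=J_\lambda x$ and $a=A_\lambda(x)\in A(y)$. Then $\|G(x)+a\|\le3\varepsilon/4$. Hence $\|a\|\le2M$ and $\|x-y\|=\lambda\|a\|\le\delta$, which gives $\|G(y)+a\|\le\varepsilon$. □

**Lemma 3.2.** *Assume (C1) and (C2), and suppose that $\|f_i\|>\varepsilon/2$ for all $i\le N$. Then the distances between $x_1,\dots,x_N$ exceed $\sigma$. Moreover, for every $z\in H$ and $0\le j\le J$,*
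$$\beta_j\sum_{i=1}^Ne^{-\beta_j\|x_i-z\|^2/2}\langle f_i,x_i-z\rangle\le\frac{4\Lambda\sqrt{pN}}{\sigma}.\tag{3.3}$$

*Proof.* Let $n<N$, and write $x=x_{n+1}$ and $f=f_{n+1}$. By (3.2), $W_n(x)=-tx$ for some $t\ge0$, with $t=0$ unless $\|x\|=2R$. Lemma 3.1(a) gives
$$(d_n(x)-\sigma)_+\langle f,\nabla h_n(x)\rangle+\sum_{i=1}^n\big(2\sigma-\|x-x_i\|\big)_+\langle f,f_i\rangle\le0.\tag{3.4}$$
If $\|x-x_i\|\le2\sigma$, then Lemma 3.1(b) yields $\langle f,f_i\rangle\ge\|f_i\|(\|f_i\|-\varepsilon/2)>0$. So the sum in (3.4) is nonnegative, and it is positive if $d_n(x)\le\sigma$. It follows that
$$d_n(x_{n+1})>\sigma,\qquad\langle f_{n+1},\nabla h_n(x_{n+1})\rangle\le0.\tag{3.5}$$

Let $\Phi=\bigoplus_{j\le J}\Phi_{\beta_j}$ and $S_n=\sum_{i\le n}D\Phi(x_i)f_i$. By (2.4), $h_n(x)=\langle S_n,\Phi(x)\rangle$. The second inequality of (3.5) thus says that $\langle S_n,D\Phi(x_{n+1})f_{n+1}\rangle\le0$. Since $\sum_j\beta_j\le2\beta_J\le16p/\sigma^2$, we get
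$$\|S_N\|^2\le\sum_{i=1}^N\|D\Phi(x_i)f_i\|^2\le\frac{16p\Lambda^2N}{\sigma^2}.$$
The left side of (3.3) is the inner product of the $j$-th component of $S_N$ with the unit vector $-\Phi_{\beta_j}(z)$. This proves (3.3). □

The next lemma shows that every large separated set carries Gaussian weights that are spread over many directions.

**Lemma 3.3.** *Let $p\ge1$ and $\sigma\in(0,R]$ be arbitrary. Define $\beta_j$ by (3.1), and put $Q=(8R/\sigma)^{2p}$. Let $x_1,\dots,x_N\in B$ have mutual distances at least $\sigma$, where $N\ge2Q$. Then there are $j\le J$ and $c\in B$ such that*
$$Z:=\sum_{i=1}^Ne^{-\beta_j\|x_i-c\|^2/2}\ge N/Q,$$
*and the random point given by $\mathbb P(X=x_i)=Z^{-1}e^{-\beta_j\|x_i-c\|^2/2}$ has mean $c$ and satisfies*
$$v\ge\sigma/2,\qquad v^2\ge p/\beta_j\ge ps^2.$$

*Proof.* Put $Z_j(z)=\sum_ie^{-\beta_j\|x_i-z\|^2/2}$. Choose $(j,c)$ to maximize $2^{pj}Z_j(c)$ over $0\le j\le J$ and $c\in H$. Projection onto the compact convex hull of the $x_i$ does not decrease $Z_j$, so a maximizer exists in this hull. Since $2^J\le32R^2/\sigma^2$,
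$$Z\ge2^{-pJ}Z_0(0)\ge2^{-pJ}e^{-p/2}N\ge N/Q\ge2.$$

For $u\in H$, the inequality $Z_j(c+u/\beta_j)\le Z_j(c)$ reads
$$\mathbb E\,e^{\langle u,X-c\rangle}\le e^{\|u\|^2/(2\beta_j)}.$$
Expansion at $u=0$ shows that $\mathbb EX=c$. Hence $s^2\le1/\beta_j$.

Each value of $X$ has probability at most $1/Z\le1/2$. Thus $\mathbb P(X\ne Y)\ge1/2$, and (2.3) gives $v^2\ge\sigma^2/4$. If $j=J$, this already implies $\beta_jv^2\ge p$. If $j<J$, then Jensen's inequality and maximality give
$$e^{-\beta_jv^2/2}\le\mathbb E\,e^{-\beta_j\|X-c\|^2/2}=\frac{Z_{j+1}(c)}{Z_j(c)}\le2^{-p}.$$
Therefore $\beta_jv^2\ge2p\ln2\ge p$. □

We now give two ways to verify (C3). The left sides of the next estimates are linear in $G$, which is why they pass to sums.

**Lemma 3.4.** *Let $G$ be quasimonotone and let $X$ be a random point in $B$.*

*(a) If $\|G\|\le M$ on $B$, then $\mathbb E\langle G(X),X-c\rangle\ge-3Ms$.*

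*(b) If $G$ is $L$-Lipschitz, then $\mathbb E\langle G(X),X-c\rangle\ge-10Lsv$.*

*Proof.* We may assume that $X$ is nonconstant. Put $n(x)=G(x)/\|G(x)\|$, with $n(x)=0$ if $G(x)=0$. Define
$$b(x)=\langle n(x),c-x\rangle,\qquad t(x,y)=\langle n(x),y-x\rangle=b(x)+\langle n(x),y-c\rangle.$$
Quasimonotonicity says that $t(x,y)$ and $t(y,x)$ are never both positive. So if $b(X)>u$ and $b(Y)>u$, where $u>0$, then $\langle n(X),c-Y\rangle>u$ or $\langle n(Y),c-X\rangle>u$. Independence and (2.2) give
$$\mathbb P(b(X)>u)^2\le2e^{-u^2/(2s^2)}.$$
Consequently,
$$\mathbb E\,b(X)_+^2\le\int_0^\infty2\sqrt2\,u\,e^{-u^2/(4s^2)}\,du=4\sqrt2\,s^2\le(2.4s)^2.\tag{3.6}$$
Since $\langle G(x),c-x\rangle=\|G(x)\|b(x)$, this proves (a).

For (b), we first prove a two-point form of the differential criterion of [6]:
$$\langle G(y)-G(x),y-x\rangle\ge-2L\|y-x\|\big(t(x,y)_++t(y,x)_+\big).\tag{3.7}$$
The left side equals $-\|G(x)\|t(x,y)-\|G(y)\|t(y,x)$. Hence (3.7) holds if both values of $t$ are nonpositive. By symmetry, assume that $t=t(x,y)>0$.

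Put $y_\theta=y-\theta t\,n(x)$ and $w=y_1-x$. For $0\le\theta<1$ we have $\langle G(x),y_\theta-x\rangle>0$, so $\langle G(y_\theta),y_\theta-x\rangle\ge0$. Letting $\theta\to1$ gives $\langle G(y_1),w\rangle\ge0=\langle G(x),w\rangle$. Therefore
$$\begin{aligned}\langle G(y)-G(x),y-x\rangle&=\langle G(y)-G(y_1),w\rangle+\langle G(y_1)-G(x),w\rangle+t\langle G(y)-G(x),n(x)\rangle\\&\ge-Lt\|w\|-Lt\|y-x\|.\end{aligned}$$
As $\|w\|\le\|y-x\|$, this proves (3.7).

By (2.2) and (3.6), $(\mathbb E\,t(X,Y)_+^2)^{1/2}\le3.4s$. Now (2.3), (3.7) and the Cauchy–Schwarz inequality yield
$$\mathbb E\langle G(X),X-c\rangle\ge-2L\,\mathbb E\big[\|X-Y\|\,t(X,Y)_+\big]\ge-2L\cdot\sqrt2\,v\cdot3.4s\ge-10Lsv.\qquad\square$$

**Lemma 3.5.** *Suppose that $\|G\|\le M$ on $B$, where $M>0$.*

*(a) If $P_G(\alpha r^2)\le P$, then $G$ has property $D(p,\alpha,r)$ for every $p\ge\max\{1,\,64M^2\ln(2P)/(\alpha r)^2\}$.*

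*(b) Conversely, if for all $\alpha,r>0$ there is a $p$ for which $G$ has property $D(p,\alpha,r)$, then $P_G(\tau)<\infty$ for every $\tau>0$.*

*Proof.* (a) Put $\tau=\alpha r^2$. Let $X$ be a random point in $B$ with $v\ge r$ and $v^2\ge ps^2$, and put $b(x)=\langle G(x),c-x\rangle$. For $u>0$, let $U$ be the set of values of $X$ with $b(x)>\tau/2+u$. Join two points of $U$ if they form a $\tau$-antimonotone pair. If $x,y\in U$ are equal or nonadjacent, then
$$\tau>\langle G(x)-G(y),y-x\rangle=b(x)+b(y)+\langle G(x),y-c\rangle+\langle G(y),x-c\rangle.$$
One of the last two terms is then smaller than $-u$. Lemma 2.2 and (2.2) give
$$\mathbb P(X\in U)^2/P\le2e^{-u^2/(2M^2s^2)}.$$
Hence
$$\begin{aligned}\mathbb E\,b(X)&\le\frac\tau2+\int_0^\infty\min\big\{1,\sqrt{2P}\,e^{-u^2/(4M^2s^2)}\big\}\,du\\&\le\frac\tau2+Ms\big(\sqrt{2\ln(2P)}+\sqrt\pi\big)\le\frac\tau2+4Ms\sqrt{\ln(2P)}.\end{aligned}$$
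Since $s\le v/\sqrt p$, the last expression is at most $\alpha r^2/2+\alpha rv/2\le\alpha v^2$.

(b) The points of a $\tau$-antimonotone subset of $B$ have mutual distances at least $\sigma'=\min\{R,\tau/(2M)\}$. They also satisfy $\langle G(x)-G(y),x-y\rangle\le-2\alpha\|x-y\|^2$ with $\alpha=\tau/(32R^2)$. Choose $p$ so that $G$ has property $D(p,\alpha,\sigma'/2)$. If the set had at least $2(8R/\sigma')^{2p}$ points, Lemma 3.3 and (2.3) would contradict this property. □

## 4. Convergence Analysis

Lemma 3.2 bounds the weighted sums by a multiple of $\sqrt N$. Under (C3), one of these sums is at least a multiple of $N$.

**Theorem 4.1.** *Under (C1)–(C3), Algorithm 3.1 returns an $\varepsilon$-solution of (1.2) after at most $(128\Theta)^{4p+4}$ iterations.*

*Proof.* By Lemma 3.1(d), any returned point is an $\varepsilon$-solution. Suppose that the stopping test fails at $x_1,\dots,x_N$, where $N\ge2Q$ and $Q=(8R/\sigma)^{2p}=(128\Theta)^{2p}$. By Lemma 3.2, we can apply Lemma 3.3 to these points. For the resulting random point, (C3), Lemma 3.1(c) and (2.3) give
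$$\mathbb E\langle F(X),X-c\rangle\ge\frac\mu8v^2-\frac\mu{16}v^2=\frac\mu{16}v^2.$$
Taking $z=c$ in (3.3), we obtain
$$\frac{\mu pN}{16Q}\le\frac{\mu}{16}\beta_jv^2Z\le\beta_jZ\,\mathbb E\langle F(X),X-c\rangle\le\frac{4\Lambda\sqrt{pN}}\sigma.$$
Since $\mu\ge\varepsilon/R$, we have $\Lambda/(\mu\sigma)\le128\Theta^2$. Hence $N\le2^{26}\Theta^4Q^2$. This bound also holds if $N<2Q$. The number of iterations is therefore at most $2^{26}\Theta^4Q^2+1\le(128\Theta)^{4p+4}$. □

**Theorem 4.2.** *Assume (C1) with $\mu_0=0$, and (C2). Put $\tau=2^{-14}\varepsilon R/\Theta^2$ and suppose that $P_G(\tau)\le P$. With $p=2^{24}\Theta^4\ln(2P)$, Algorithm 3.1 returns an $\varepsilon$-solution after at most*
$$(2P)^{C\Theta^4\ln(2\Theta)}$$
*iterations, where $C$ is an absolute constant.*

*Proof.* Take $\alpha=\varepsilon/(16R)$ and $r=\sigma/2=R/(32\Theta)$. Then $\alpha r^2=\tau$ and $M/(\alpha r)=512\Theta M/\varepsilon\le512\Theta^2$. Lemma 3.5(a) gives (C3), and Theorem 4.1 applies. □

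**Theorem 4.3.** *Assume (C1) and (C2). Let*
$$G(x)=G_0(x)+\int G_\xi(x)\,d\xi,\tag{4.1}$$
*where $G_0$ is monotone, every $G_\xi$ is quasimonotone, and the integral is a Bochner integral over any measure space, so that finite sums are included. Then the conclusion of Theorem 4.1 holds in each of the following cases.*

*(a) Each $G_\xi$ is $L_\xi$-Lipschitz, $\int L_\xi\,d\xi\le L$, and $p=1+(160L/\mu)^2$.*

*(b) $\|G_\xi\|\le M_\xi$ on $B$, $\int M_\xi\,d\xi\le M_*$, and $p=1+(96M_*/(\mu\sigma))^2$. The summands need not be continuous.*

*In case (a) with $G_0=0$, this gives the following bounds.*

*(i) If $\|G(0)\|\le LR$ and $\kappa=LR/\varepsilon\ge2$, then $\exp(C\kappa^2\ln\kappa)$ evaluations suffice, where $C$ is an absolute constant.*

*(ii) If $\mu_0>0$, then the number of evaluations is bounded, as $\varepsilon\to0$, by a polynomial in $1/\varepsilon$ of degree $O(1+L^2/\mu_0^2)$.*

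*Proof.* Let $X$ be a random point in $B$ with $v\ge\sigma/2$ and $s\le v/\sqrt p$. By (2.3), the contribution of $G_0$ to $\mathbb E\langle G(X),X-c\rangle$ is nonnegative. Integrating Lemma 3.4, we find that the remaining contribution is at least $-10Lv^2/\sqrt p$ in case (a), and at least $-3M_*v/\sqrt p$ in case (b). Both quantities are at least $-\mu v^2/16$, so (C3) holds.

For (i), take $\mu_0=0$, $M=3LR$ and $\delta=\varepsilon/(8L)$. Then $\Theta=24\kappa^2$ and $p=1+(160\kappa)^2$. For (ii), we have $p\le1+(160L/\mu_0)^2$, and we may take $\Theta=O(\varepsilon^{-2})$. □

By this proof and Lemma 3.5(b), an operator (4.1) that is bounded on $B$ and satisfies the summability condition of (a) or (b) has $P_G(\tau)<\infty$ for all $\tau>0$. The next theorem therefore covers such operators when they are uniformly continuous on $B$. Its existence assertion is of the kind provided by degree theory [5].

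**Theorem 4.4.** *Assume (C1). Let $G$ be uniformly continuous on $B$, with $P_G(\tau)<\infty$ for every $\tau>0$. Then (1.2) has $\varepsilon$-solutions for every $\varepsilon>0$. If $\mu_0>0$, then every sequence of $\varepsilon_n$-solutions with $\varepsilon_n\to0$ has a subsequence converging strongly to a solution of (1.2).*

*Proof.* The first assertion follows from Theorem 4.2. For the second, let $a_n\in A(y_n)$ and $\|G(y_n)+a_n\|\le\varepsilon_n$.

Suppose that $\{y_n\}$ is not totally bounded. After passing to a subsequence, its terms have mutual distances at least some $\sigma'\in(0,R]$, and $\varepsilon_n<\mu_0\sigma'/4$ for all $n$. By Lemma 3.5(a), $G$ has property $D(p,\mu_0/2,\sigma'/2)$ for some $p$. Apply Lemma 3.3 to sufficiently many terms, and write $a(y_n)=a_n$. Strong monotonicity of $A$ gives
$$\frac{\mu_0}2v^2\le\mathbb E\langle G(X)+a(X),X-c\rangle<\frac{\mu_0\sigma'}4v,$$
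which contradicts $v\ge\sigma'/2$.

Thus a subsequence of $\{y_n\}$ converges strongly to some $y$. Along it, $a_n\to-G(y)$. The graph of $A$ is closed, so $-G(y)\in A(y)$. □

## 5. Examples and Lower Bounds

**Example 5.1.** If $\dim H=d$, every mapping has property $D(d+1,\alpha,r)$, because $v^2\le ds^2$. For Lipschitz $G$, Theorem 4.1 then gives $\varepsilon^{-O(d)}$ evaluations as $\varepsilon\to0$. Fixed point problems for Lipschitz self-maps of a cube are instances of (1.1). For fixed $d\ge3$, deterministic methods need $\Omega(\varepsilon^{-(d-2)})$ evaluations on these problems [10]. The exponent in Theorem 4.1 must therefore grow linearly in $p$.

**Example 5.2.** We construct a hard family of sums of pseudomonotone operators. Let $e_1,\dots,e_k\in H$ be orthonormal, and let $m$ be an integer with $3\le m\le\frac12e^{k/64}$. Take vectors $q_1,\dots,q_m$ of the form $k^{-1/2}\sum_i\pm e_i$ such that
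$$|\langle q_i,q_j\rangle|\le1/4\qquad(i\ne j).\tag{5.1}$$
Their existence is shown in the proof of Theorem 5.1. Put $q_0=0$. Let $\gamma:\mathbb R\to H$ satisfy $\gamma(j)=q_j$, be affine on each $[j,j+1]$, and be constant on $(-\infty,0]$ and on $[m,\infty)$. Then $\gamma$ is $2$-Lipschitz.

*Geometry of the path.* By (5.1), the Gram matrix of any four of $q_1,\dots,q_m$ has eigenvalues at least $1/4$. A combination of at most four of them thus has norm at least half its largest absolute coefficient. We claim that
$$\|\gamma(t')-\gamma(t)\|\ge\tfrac16\min\{t'-t,1\}\qquad(0\le t<t'\le m),\tag{5.2}$$
$$\|\gamma(t)-u\gamma(t-1)\|\ge\tfrac16\qquad(1\le t\le m,\ 0\le u\le1).\tag{5.3}$$
For (5.2), write $t'=j+f$ with $0<f\le1$. If $t\ge j$, the coefficient of $q_{j+1}$ is $t'-t$. If $t<j$, the coefficients of $q_{j+1}$ and $q_j$ are $f$ and $\min\{j-t,1\}-f$, and one of them is at least $\frac13\min\{t'-t,1\}$. For (5.3), write $t=j+f$ with $1\le j<m$ and $0\le f\le1$. The coefficients of $q_{j+1}$ and $q_j$ are $f$ and $1-f-uf$, and one of them is at least $1/3$.

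*A Lipschitz parameter near the path.* Put $\eta=10^{-3}$. Let $d(x)$ be the distance from $x$ to the path, attained at a parameter $t_0\in[0,m]$. Put $S(x)=\{t\in[0,m]:\|x-\gamma(t)\|\le1/20\}$. For $d(x)<4\eta$, define
$$\theta(x)=\min_{t\in S(x)}\big(t+12\|x-\gamma(t)\|\big).$$
For $t\in S(x)$, (5.2) gives $|t-t_0|\le6d(x)+6\|x-\gamma(t)\|$. It follows that
$$t_0\le\theta(x)\le t_0+12d(x),\qquad\|x-\gamma(\theta(x))\|\le25d(x),\tag{5.4}$$
and that every minimizer $t$ satisfies $\|x-\gamma(t)\|\le3d(x)<12\eta$. Such a minimizer belongs to $S(x')$ whenever $\|x'-x\|\le0.03$. Hence $\theta$ is locally $12$-Lipschitz.

*The operator.* With $d=d(x)$ and $\theta=\theta(x)$, define
$$T(x)=\begin{cases}\gamma(\theta+1),&d\le\eta,\\ \gamma(\theta+3-2d/\eta),&\eta\le d\le2\eta,\\ (3-d/\eta)\,\gamma(\theta-1),&2\eta\le d\le3\eta,\\ 0,&d\ge3\eta.\end{cases}$$
The functions $\sqrt k\langle\gamma(\cdot),e_i\rangle$ are bounded by $1$ in absolute value and are $2$-Lipschitz. Thus $g_i=\sqrt k\langle T(\cdot),e_i\rangle$ satisfies $|g_i|\le1$. It is locally, hence globally, Lipschitz with constant $K=24+4/\eta$. In particular, $\|T\|\le1$ and $T$ is $K$-Lipschitz. Put
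$$G=-T=\sum_{i=1}^k\frac{2-g_i}{\sqrt k}\,e_i-\frac2{\sqrt k}\sum_{i=1}^ke_i.\tag{5.5}$$
A positive function times a fixed vector is pseudomonotone. So $G$ is a sum of $k+1$ pseudomonotone operators whose Lipschitz constants add up to at most $K\sqrt k$.

*Location of the approximate solutions.* Let $\psi(x)=\frac12\|x\|^2$ for $\|x\|\le2$, and $\psi(x)=+\infty$ otherwise. Put $\varepsilon_0=\eta/2$. We claim that
$$x\text{ is not an }\varepsilon_0\text{-solution if }S(x)\subset[0,m-2].\tag{5.6}$$
If $\|x\|=2$, every vector in $G(x)+\partial\psi(x)$ has norm at least $1$. If $\|x\|<2$, the residual is $\|x-T(x)\|$, and (5.4) gives $\theta\le m-1$ whenever $d\le3\eta$. There are three cases.

- If $d\le\eta$, the residual is at least $1/6-25\eta$, by (5.2) and (5.4).
- If $2\eta\le d\le3\eta$ and $\theta\ge1$, it is at least $1/6-75\eta$, by (5.3) and (5.4).
- Otherwise $T(x)$ lies on the path, so the residual is at least $d\ge\eta$.

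This proves (5.6).

In the next theorem, a method knows $\psi$, may evaluate $G$ at arbitrary points, and may use randomness and unlimited computation. It *succeeds* on an instance if it returns an $\varepsilon$-solution with probability greater than $1/2$.

**Theorem 5.1.** *Let $H$ be infinite-dimensional. There are absolute constants $c_1,C_1>0$ with the following properties.*

*(a) Let $\kappa=LR/\varepsilon\ge C_1$. There is a convex $\psi$ whose domain is the ball of radius $R$ such that no method with at most $\exp(c_1\kappa^2)$ evaluations succeeds for all $G$ of the following kind: $\|G(0)\|\le LR$, and $G$ is a finite sum of pseudomonotone operators whose Lipschitz constants add up to at most $L$.*

*(b) Let $R=2$, $M=1$, $\varepsilon=\varepsilon_0$ and $\delta=\varepsilon_0/(8K)$. Let $\tau$ be as in Theorem 4.2 and $\psi$ as in Example 5.2. For $P\ge C_1$, no method with at most $c_1P$ evaluations succeeds for all $G$ that satisfy (C2) and $P_G(\tau)\le P$.*

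*Proof.* We first show that no method with fewer than $\lfloor m/3\rfloor$ evaluations succeeds on all instances of Example 5.2. We treat its output as one more query.

Choose $q_1,\dots,q_m$ with independent uniform signs. For every fixed $x\in H$, Hoeffding's inequality gives
$$\mathbb P\big(\langle x,q_j\rangle>\|x\|/4\big)\le e^{-k/32}.\tag{5.7}$$
Thus (5.1) fails with probability at most $m^2e^{-k/32}\le1/4$. Let $T^{(l)}$ be the map defined by the formulas of Example 5.2 from $q_1,\dots,q_l$ alone. These formulas make sense even when (5.1) fails.

Suppose that (5.1) holds, that $0\le l\le m-3$, and that $\langle x,q_j\rangle\le\|x\|/4$ for all $j>l$. For $t\ge l+1$, we have $3/8\le\|\gamma(t)\|^2\le1$ and $\langle x,\gamma(t)\rangle\le\|x\|/4$. If such a $t$ belonged to $S(x)$, we would get
$$\tfrac38-\tfrac1{20}\le\langle x,\gamma(t)\rangle\le\tfrac14\cdot\tfrac{21}{20},$$
which is false. Hence $S(x)\subset[0,l+1)$. By (5.4), $T(x)=T^{(l+3)}(x)$. By (5.6), $x$ is not an $\varepsilon_0$-solution.

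Now run the method, answering its $n$-th query $z_n$ with $-T^{(3n)}(z_n)$ for $n\le m/3$. In this run, $z_n$ is independent of the $q_j$ with $j>3n-3$. By (5.7), with probability at least $3/4$ we have $\langle z_n,q_j\rangle\le\|z_n\|/4$ for all such $n$ and $j$. When this event and (5.1) both occur, the preceding paragraph shows by induction that the run agrees with the run on $G=-T$, and that no $z_n$ is an $\varepsilon_0$-solution. Both events occur together with probability at least $1/2$. So, for some choice of the $q_j$ satisfying (5.1), the method fails with probability at least $1/2$.

(a) Put $C_0=2K/\varepsilon_0$, $k=\lfloor(\kappa/C_0)^2\rfloor$ and $m=\lfloor\frac12e^{k/64}\rfloor$. Replace $G$ and $\psi$ by
$$x\mapsto\frac{\varepsilon}{\varepsilon_0}G(2x/R),\qquad x\mapsto\frac{\varepsilon R}{2\varepsilon_0}\psi(2x/R).$$
The Lipschitz constants in (5.5) now add up to at most $C_0\sqrt k\,\varepsilon/R\le L$, and the operator is bounded by $\varepsilon/\varepsilon_0\le LR$. The $\varepsilon$-solutions of the new problem correspond to the $\varepsilon_0$-solutions of the old one. For a small $c_1$ and all large $\kappa$, we have $\lfloor m/3\rfloor>\exp(c_1\kappa^2)$.

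(b) Every $G$ in Example 5.2 satisfies (C2) with the stated constants. The range of $T$ lies in the $m$ triangles $\operatorname{conv}\{0,q_j,q_{j+1}\}$, each of diameter at most $2$. Since $B$ has diameter $8$, distinct points of a $\tau$-antimonotone subset of $B$ have images at distance at least $\tau/8$. Here $\tau$ is an absolute constant, so $P_G(\tau)\le C_2m$ with $C_2$ absolute. Take $m=\lfloor P/C_2\rfloor$ and any $k$ with $m\le\frac12e^{k/64}$. □

**Remark 5.1.** The value $G(x)$ determines the values of all summands in (5.5). Theorem 5.1(a) therefore also holds for methods that observe each summand separately. The construction uses on the order of $\kappa^2$ summands, and we do not claim optimality when their number is fixed.

## 6. Conclusions

For uniformly continuous mixed variational inequalities with bounded domain, a bound on the size of antimonotone sets can replace monotonicity. It gives approximate solutions with a number of evaluations independent of the dimension, and exact solutions when $\psi$ is strongly convex and such a bound holds for every $\tau>0$. The condition covers sums of quasimonotone operators with summable Lipschitz constants, even when no Minty solution exists. For the normalized class of Theorem 4.3(i) and large $\kappa$, the optimal number of evaluations lies between $\exp(c_1\kappa^2)$ and $\exp(C\kappa^2\log\kappa)$. We leave open whether the logarithm can be removed, and whether the total arithmetic cost can be brought to the same order.
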